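# Staffing a Shared-Processor Call Center Without a Demand Forecast

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the call center model of Akşin and Harker, in which $K$ groups of specialized agents share one processor, when staffing is fixed without knowledge of the arrival rates. The regret of a staffing plan is the largest fraction of attainable steady-state revenue that it can lose. For the loss system, the regret of every plan is found in closed form, and a one-pass algorithm yields the smallest plan with regret at most $\varepsilon$. If the call types earn distinct revenues $r_1>\dots>r_K$ per unit of processor time, the number of agents needed as $\varepsilon\to0$ is

$$(1+o(1))\,\varepsilon^{-K}\prod_{k<K}\left(1-\frac{r_{k+1}}{r_k}\right).$$

The same law holds when callers wait and renege at fixed positive rates, for any number of trunks. It also holds when total load can exceed capacity only by a fixed margin, however small. In the loss system, $K(\lceil1/\varepsilon\rceil-1)$ agents suffice if overload is impossible. When all types have the same mean service requirement, that many cross-trained agents with reservation levels suffice at every load.

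## 1 Introduction

A call center hires and trains its specialists well before it knows which products its customers will call about. When the specialists share an information system, a forecasting error in one department affects the others. A surge of low-value calls occupies the agents assigned to them, and those agents take processing capacity away from more valuable calls.

Akşin and Harker (1996) formulate the staffing problem for such a center with known demand. Their Proposition 1 states that an optimal allocation in the loss system gives at least as many agents to a call type with higher revenue per unit of processor time. This ranking does not involve arrival rates. They also observe that staffing levels act as priorities on the processor. Together, these remarks suggest that a suitably graded plan might perform well for every demand, so that the forecast could be dropped from the problem.

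This paper determines how far that improvement can go. For any target $\varepsilon$, there is a plan that loses at most a fraction $\varepsilon$ of attainable revenue at every demand. However, when successive call types differ in value by a fixed factor and $\varepsilon$ is small, its size must grow exponentially with the number of types. With the revenues and service requirements of the six staffed channels in Akşin and Harker's bank example, a 90% guarantee in the loss system takes exactly 39,185 agents. If overload can be ruled out, it takes 54.

The main technical result identifies the worst demand for an arbitrary plan in the loss system. One channel offers exactly the capacity of the processor, some of the least valuable channels are flooded, and the rest are silent. Examples of this kind give a lower bound on regret. The work lies in showing that no mixture of demands is worse, which is done by an exchangeability argument.

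Section 2 reviews related work, and Section 3 states the model. Sections 4 and 5 analyze the loss system and the system with reneges. Section 6 gives the staffing algorithm and the headcount law, and examines cross-training. Section 7 concludes. The proofs are collected in the Appendix.

## 2 Literature Review

De Waal and Van Dijk (1991) prove monotonicity properties for a two-class processor sharing queue with class limits, and De Waal (1993) optimizes the limits. Akşin and Harker (1996, 2001, 2003) develop the multi-class call center model and methods for sizing it. These studies take arrival rates as given. Harrison and Zeevi (2005) staff a center under uncertain rates with a known distribution. Their agents do not share a processor, so a surplus in one pool does not slow another.

The closest antecedents of the criterion used here are in revenue management. Ball and Queyranne (2009) obtain optimal competitive ratios for booking limits without a forecast. Lan et al. (2008) and Perakis and Roels (2010) treat regret under partial demand information. Reducing the worst case to a short list of extreme demands is a theme of that literature. Its limits divide a fixed stock among requests, whereas staffing levels determine the stationary shares of a processor. For queues, Haviv and Randhawa (2014) study pricing without knowledge of the arrival rate. Al-Bawani and Souza (2011) consider class-specific buffers under adversarial arrivals, with a scheduler that may choose which class to serve.

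Linear programming benchmarks for loss systems are standard; see Levi and Radovanović (2010). Bergquist and Elmachtoub (2023) obtain the tight revenue fraction $S/(S+1)$ for static pricing in a single-server queue with $S$ places. That fraction is the case $K=1$ of Proposition 1 below. The multi-class formula and the headcount law appear to be new.

Several tools are classical. These include the product form and its truncations (Kelly 1979), coordinate-convex sharing rules (Foschini and Gopinath 1983), monotone comparison of processor sharing systems (Bonald and Proutière 2004), and trunk reservation (Miller 1969). The idea that steeply graded weights imitate strict priorities is folklore.

## 3 Model Overview

### 3.1 The Performance Model

Channel $k=1,\dots,K$ has $S_k\ge0$ agents and a finite number $T_k\ge S_k$ of trunks. A channel without agents is closed, so that $T_k=0$. Calls arrive in independent Poisson streams with rates $\lambda_k\ge0$. Their service requirements are independent and exponential with means $1/\mu_k$. A call that finds all trunks of its channel occupied is lost.

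Let $n_k$ be the number of type $k$ calls present, and let $a_k=\min(n_k,S_k)$ be the number in service. Write $|\mathbf a|$ for the sum of the coordinates of $\mathbf a$, write $\mathbf e_k$ for the $k$th unit vector, and set $0/0=0$. The calls in service share a unit-speed processor equally, so type $k$ calls are completed at rate $\mu_ka_k/|\mathbf a|$. Each waiting call reneges at rate $\alpha_k\ge0$. This is the *system with reneges*. The *loss system* is the case $\mathbf T=\mathbf S$.

A completed type $k$ call earns $v_k>0$. The *load* of channel $k$ is $\rho_k=\lambda_k/\mu_k$, and its *value* is $r_k=v_k\mu_k$. Number the channels so that $r_1\ge\dots\ge r_K$, and put $r_{K+1}=0$. In steady state, channel $k$ receives the processor share $u_k=E[a_k/|\mathbf a|]$. The revenue rate is

$$f(\mathbf S,\boldsymbol\rho)=\sum_kr_ku_k=E[\bar r(\mathbf a)],\qquad \bar r(\mathbf y)=\frac{\sum_kr_ky_k}{|\mathbf y|}.$$

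For the loss system, this is the revenue term of Akşin and Harker (1996), and the equilibrium distribution is

$$\pi(\mathbf n)=\frac{\psi(\mathbf n)}G,\qquad \psi(\mathbf n)=|\mathbf n|!\prod_k\frac{\rho_k^{n_k}}{n_k!},\qquad \mathbf 0\le\mathbf n\le\mathbf S, \tag{1}$$

where $G$ is the normalizing constant. For the system with reneges, $f$ is the exact revenue rate of the Markov chain just described. Their expressions for that system are not used.

### 3.2 The Staffing Model

Since $u_k\le\rho_k$ and $|\mathbf u|\le1$, no plan earns more than

$$V(\boldsymbol\rho)=\max\Big\{\sum_kr_kx_k:\ \mathbf 0\le\mathbf x\le\boldsymbol\rho,\ |\mathbf x|\le1\Big\}. \tag{2}$$

A vector $\mathbf x$ satisfying these constraints is called *feasible*. Proposition 3 shows that a manager who knows $\boldsymbol\rho$ can come arbitrarily close to $V(\boldsymbol\rho)$ by staffing alone.

**Definition 1** *For $1\le\Lambda\le\infty$, the regret of the plan $\mathbf S$ up to total load $\Lambda$ is*

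$$\operatorname{Reg}_\Lambda(\mathbf S)=\sup_{0<|\boldsymbol\rho|\le\Lambda}\left(1-\frac{f(\mathbf S,\boldsymbol\rho)}{V(\boldsymbol\rho)}\right).$$

*The subscript is omitted when $\Lambda=\infty$.*

Only the arrival rates vary in this supremum. The staffing problem is to meet a regret target $\varepsilon\in(0,1)$ with as few agents as possible. Throughout,

$$q=\lceil1/\varepsilon\rceil,\qquad d_k=1-\frac{r_{k+1}}{r_k},\qquad C=\prod_{k=1}^Kd_k.$$

Note that $d_K=1$, and that $C>0$ exactly when the values are distinct.

## 4 Properties of the Loss Case

All statements in this section concern the loss system. The first gives a sufficient condition for a revenue guarantee.

**Lemma 1** *Let $\mathbf x$ be feasible and let $\beta_1,\dots,\beta_K\ge0$. Suppose that*

$$(S_k-y_k)\beta_k+(|\mathbf y|+1)\big(\bar r(\mathbf y)-r_k+\beta_k\big)\ge0 \tag{3}$$

*for every $k$ with $x_k>0$ and every integer vector $\mathbf 0\le\mathbf y\le\mathbf S$ that vanishes on $\{j:\rho_j=x_j\}$. Then $f(\mathbf S,\boldsymbol\rho)\ge\sum_kx_k(r_k-\beta_k)$.*

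Let $M_l=S_l+\dots+S_K$, and let $\bar r_l=\bar r(0,\dots,0,S_l,\dots,S_K)$ be the average value of these $M_l$ agents. Put $M_{K+1}=\bar r_{K+1}=0$, and define

$$\Delta_k=\max_{k<l\le K+1}\ \frac{M_l+1}{S_k+M_l+1}\,(r_k-\bar r_l). \tag{4}$$

**Lemma 2** *With $\beta_k=\Delta_k$, condition (3) holds for every integer vector $\mathbf 0\le\mathbf y\le\mathbf S$. Moreover, $\Delta_k$ is nondecreasing in $S_j$ for each $j>k$.*

These lemmas give a guarantee whose coefficients are all best possible.

**Proposition 1** *(Exact Regret) For every plan, every demand and every feasible $\mathbf x$,*

$$f(\mathbf S,\boldsymbol\rho)\ge\sum_kx_k(r_k-\Delta_k). \tag{5}$$

*For each $k$, the infimum of $f$ over demands with $\rho_1=\dots=\rho_{k-1}=0$ and $\rho_k=1$ is $r_k-\Delta_k$. Consequently,*

$$\operatorname{Reg}(\mathbf S)=\max_k\frac{\Delta_k}{r_k}.$$

The term $l$ in (4) is the revenue lost when channel $k$ has load one, channels $l,\dots,K$ are flooded, and the others are silent. The flooded agents never become idle, so channel $k$ must outnumber them to retain the processor. Its own agents then pose the same problem for channel $k-1$. This effect compounds across the channels.

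**Proposition 2** *(Lower Bound) If $\operatorname{Reg}(\mathbf S)\le\varepsilon$, then $|\mathbf S|+1\ge C\varepsilon^{-K}$. The bound $N+1\ge C\varepsilon^{-K}$ also holds for any lottery over plans with at most $N$ agents whose expected revenue is at least $(1-\varepsilon)V(\boldsymbol\rho)$ at every demand.*

The next result shows that this growth requires both uncertainty and the possibility of overload.

**Proposition 3**

*(a) $\operatorname{Reg}_1(\mathbf S)=\max_k1/(S_k+1)$. Hence the least headcount with $\operatorname{Reg}_1(\mathbf S)\le\varepsilon$ is $K(q-1)$.*

*(b) For each known demand $\boldsymbol\rho$, some plan with at most $Kq^2$ agents earns at least $(1-\varepsilon)V(\boldsymbol\rho)$.*

## 5 Properties of the Renege Case

Once calls can wait, (1) no longer applies. The combined share of the most valuable channels can still be compared with that in a loss system.

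**Lemma 3** *For any trunks and renege rates, any feasible $\mathbf x$ and any $l\le K$,*

$$u_1+\dots+u_l\ge\sum_{k\le l}x_k\frac{S_k}{S_k+M_{l+1}+1}.$$

To turn this into a revenue bound, define

$$\Gamma_k=\sum_{l=k}^K(r_l-r_{l+1})\frac{M_{l+1}+1}{S_k+M_{l+1}+1}. \tag{6}$$

**Proposition 4** *For any trunks and renege rates,*

$$\operatorname{Reg}(\mathbf S)\le\max_k\frac{\Gamma_k}{r_k}\le3\max_k\frac{\Delta_k}{r_k}.$$

*The geometric plan $S_k=(q-1)q^{K-k}$, which has $q^K-1$ agents, has regret at most $1/q$.*

Thus allowing calls to wait at most triples the regret of a plan. The geometric plan uses only the ranking of the values. No smaller headcount guarantees regret $1/q$ for all values, as Proposition 2 shows when $C>1-q^{-K}$.

One might hope that extra trunks could replace agents, or that the lower bound depends on unrealistically large loads. The next proposition limits both possibilities. It uses only $K$ demands, each with at most two active channels.

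**Proposition 5** *Fix $\delta>0$ and any trunks and renege rates. Suppose that $f\ge(1-\varepsilon)V$ at the demands $\mathbf e_K$ and $\mathbf e_k+\delta\mathbf e_{k+1}$, $k<K$. Then $S_K\ge1$ and*

$$S_k\ge\left(\frac{d_k}\varepsilon-1-\frac1\delta\right)S_{k+1},\qquad k<K.$$

*In addition, $S_K\ge1/\varepsilon-1$ in the loss system, and $S_K\ge1/\varepsilon-e^{\mu_K/\alpha_K}$ whenever $\alpha_K>0$.*

## 6 Staffing Without a Forecast

### 6.1 A Staffing Algorithm

Since $\Delta_k$ depends only on $S_k,\dots,S_K$, the channels can be staffed one at a time, beginning with the least valuable.

**Algorithm 1**

**Step 1** *Initialize: Set $k=K$ and $M_{K+1}=\bar r_{K+1}=0$.*

**Step 2** *Staff channel $k$: Set*

$$S_k=\left\lceil\frac1\varepsilon\max_{k<l\le K+1}(M_l+1)\left(1-\varepsilon-\frac{\bar r_l}{r_k}\right)\right\rceil,$$

*and compute $M_k$ and $\bar r_k$.*

**Step 3** *Stopping condition: If $k=1$, return the plan as $\mathbf S^\varepsilon$. Otherwise decrease $k$ by one and go to Step 2.*

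**Proposition 6** *In the loss system, $\operatorname{Reg}(\mathbf S^\varepsilon)\le\varepsilon$, and every plan with regret at most $\varepsilon$ satisfies $\mathbf S\ge\mathbf S^\varepsilon$ coordinatewise. Moreover, $S^\varepsilon_1\ge\dots\ge S^\varepsilon_K$.*

The algorithm takes $O(K^2)$ arithmetic operations. Among plans that meet the target, its output minimizes every nondecreasing staffing cost. If installed phone lines limit the staffing levels, the target can be met exactly when $\mathbf S^\varepsilon$ fits within those limits. The last assertion establishes the ranking proposed by Akşin and Harker for the problem without a forecast.

### 6.2 Headcount and Profit

For distinct values, the upper and lower bounds agree to first order.

**Proposition 7** *(Headcount Law) Fix the service requirements, values $r_1>\dots>r_K>0$, and $1<\Lambda\le\infty$. Let $\varepsilon\to0$.*

*(a) There are plans with $(1+o(1))C\varepsilon^{-K}$ agents that have $\operatorname{Reg}(\mathbf S)\le\varepsilon$ simultaneously for all trunks and renege rates.*

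*(b) Every plan with $\operatorname{Reg}_\Lambda(\mathbf S)\le\varepsilon$ in the loss system has at least $(1-o(1))C\varepsilon^{-K}$ agents. The same holds in the system with reneges for fixed $\alpha_K>0$, however the trunks are chosen as a function of $\varepsilon$.*

Together with Proposition 3(a), this gives a threshold at the capacity of the processor. In the loss system, the headcount has order $\varepsilon^{-1}$ at $\Lambda=1$ and order $\varepsilon^{-K}$ at every fixed $\Lambda>1$.

Akşin and Harker maximize profit. With a wage $w>0$ per agent, let $P(\mathbf S,\boldsymbol\rho)=f(\mathbf S,\boldsymbol\rho)-w|\mathbf S|$. The worst-case profit forgone for lack of a forecast is

$$L(w)=\inf_{\mathbf S}\sup_{\boldsymbol\rho}\Big[\max_{\mathbf S'}P(\mathbf S',\boldsymbol\rho)-P(\mathbf S,\boldsymbol\rho)\Big].$$

**Proposition 8** *In the loss system with $K\ge2$ and fixed distinct values, as $w\to0$,*

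$$L(w)\sim\frac{K+1}K\,(KDw)^{1/(K+1)},\qquad D=\prod_{k=1}^K(r_k-r_{k+1}).$$

### 6.3 Cross-Training

Now let $N$ agents serve a loss system in which they may have several skills. Regret is defined as before.

A *coordinate-convex* rule is given by a nonempty set $\Omega\subseteq\{\mathbf n\in\mathbb Z_+^K:|\mathbf n|\le N\}$ that is closed under decreasing coordinates. It accepts a call whenever the resulting state lies in $\Omega$. This covers shared trunk limits. It also covers any skill design that accepts a call whenever all calls can be matched to qualified agents, with transfers allowed.

**Proposition 9**

*(a) Every coordinate-convex rule with regret at most $\varepsilon$ has $N+1\ge C\varepsilon^{-K}$.*

*(b) Suppose that $\mu_1=\dots=\mu_K$. Let $K(q-1)$ fully cross-trained agents accept a type $k$ call exactly when fewer than $(K-k+1)(q-1)$ calls are in service. This rule has regret at most $\varepsilon$.*

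For distinct values, coordinate-convex sharing therefore cannot improve even the leading constant of the headcount law. With equal service requirements, cross-training combined with reservation reduces the headcount to order $K/\varepsilon$.

### 6.4 A Numerical Example

The six staffed channels in Table 3 of Akşin and Harker (1996) have equal revenue per call. Their values are thus proportional to their rates $\mu_k$, which in decreasing order are $(28,18,8,6,2.8,0.48)$. Table 1 treats these channels as a loss system, leaving out the voice response units and the trunk limits. The last two columns are exact minima, by Propositions 6 and 3(a).

Table 1: Least staffing without a forecast

| Guarantee $1-\varepsilon$ | $\mathbf S^\varepsilon$ | Agents, any load | Agents, total load at most one |
|---|---|---|---|
| 50% | (6, 4, 2, 2, 2, 1) | 17 | 6 |
| 75% | (176, 103, 27, 21, 10, 3) | 340 | 18 |
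| 90% | (29887, 7749, 1072, 395, 73, 9) | 39,185 | 54 |

## 7 Concluding Remarks

The ranking of call types by value is enough to staff a shared-processor center near-optimally at every demand. For $K$ distinct values and small $\varepsilon$, however, doing so takes about $C\varepsilon^{-K}$ specialists. Extra trunks do not change this when callers renege, and neither does a fixed positive cap on overload. A forecast removes the exponential growth. So does cross-training with reservation, when service requirements are equal.

Three questions remain open. The exact regret of a given plan with reneges is not determined here. For $\alpha_K=0$, the upper and lower bounds on headcount differ by a factor of order $1/\varepsilon$. Finally, it is not shown here whether reservation can achieve a polynomial headcount uniformly over unequal service requirements.

## References

[1] Akşin, O.Z. and Harker, P.T. "Staffing an inbound call center". INSEAD Working Paper 97/15/TM, December 1996.

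[2] Akşin, O.Z. and Harker, P.T. "Modeling a phone center: Analysis of a multichannel, multiresource processor shared loss system". *Management Science*, 47:324–336, 2001.

[3] Akşin, O.Z. and Harker, P.T. "Capacity sizing in the presence of a common shared resource: Dimensioning an inbound call center". *European Journal of Operational Research*, 147:464–483, 2003.

[4] Al-Bawani, K. and Souza, A. "Buffer overflow management with class segregation". arXiv:1103.6049, 2011.

[5] Ball, M.O. and Queyranne, M. "Toward robust revenue management: Competitive analysis of online booking". *Operations Research*, 57:950–963, 2009.

[6] Bergquist, J. and Elmachtoub, A.N. "Static pricing guarantees for queueing systems". arXiv:2305.09168, 2023.

[7] Bonald, T. and Proutière, A. "On stochastic bounds for monotonic processor sharing networks". *Queueing Systems*, 47:81–106, 2004.

[8] De Waal, P. "A constrained optimization problem for a processor sharing queue". *Naval Research Logistics*, 40:719–731, 1993.

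[9] De Waal, P.R. and Van Dijk, N.M. "Monotonicity of performance measures in a processor sharing queue". *Performance Evaluation*, 12:5–16, 1991.

[10] Foschini, G.J. and Gopinath, B. "Sharing memory optimally". *IEEE Transactions on Communications*, 31:352–360, 1983.

[11] Harrison, J.M. and Zeevi, A. "A method for staffing large call centers based on stochastic fluid models". *Manufacturing & Service Operations Management*, 7:20–36, 2005.

[12] Haviv, M. and Randhawa, R.S. "Pricing in queues without demand information". *Manufacturing & Service Operations Management*, 16:401–411, 2014.

[13] Kelly, F.P. *Reversibility and Stochastic Networks*. Wiley, 1979.

[14] Lan, Y., Gao, H., Ball, M.O. and Karaesmen, I. "Revenue management with limited demand information". *Management Science*, 54:1594–1609, 2008.

[15] Levi, R. and Radovanović, A. "Provably near-optimal LP-based policies for revenue management in systems with reusable resources". *Operations Research*, 58:503–507, 2010.

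[16] Miller, B.L. "A queueing reward system with several customer classes". *Management Science*, 16:234–245, 1969.

[17] Perakis, G. and Roels, G. "Robust controls for network revenue management". *Manufacturing & Service Operations Management*, 12:56–76, 2010.

## APPENDIX

The proofs of Lemmas 1 and 2, and hence of (5), also allow some values $r_k$ to be zero. This is used in Lemma 3.

For integers $s,m\ge0$, put $B(s,m)=\binom{s+m}m/(m+1)$. The standard summation of binomial coefficients gives

$$\sum_{t=0}^{s-1}\binom{t+m}m=sB(s,m),\qquad \binom{s+m}m=(m+1)B(s,m). \tag{7}$$

For $m\ge1$, one has $\binom{t+m}m\frac t{t+m}=\binom{t+m-1}m$. Hence, for any numbers $X$ and $Y$,

$$\sum_{t=0}^s\binom{t+m}m\frac{tX+mY}{t+m}=B(s,m)\,[\,sX+(m+1)Y\,]. \tag{8}$$

This identity also holds for $m=0$ provided that $Y=0$.

### Proof of Lemma 1

Put $\mathbf z=\boldsymbol\rho-\mathbf x$, $g_k=r_k-\beta_k$, $g_0=0$ and $\gamma=\sum_kx_kg_k$. In multi-index notation, the binomial theorem gives

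$$\psi(\mathbf n)=\sum_{\mathbf c+\mathbf y=\mathbf n}\binom{|\mathbf c|+|\mathbf y|}{|\mathbf y|}\ \frac{|\mathbf c|!\,\mathbf x^{\mathbf c}}{\mathbf c!}\ \frac{|\mathbf y|!\,\mathbf z^{\mathbf y}}{\mathbf y!}. \tag{9}$$

Only vectors $\mathbf y$ that vanish on $\{j:\rho_j=x_j\}$ contribute. Fix such a $\mathbf y\le\mathbf S$, and let $m=|\mathbf y|$.

Let $\xi_1,\xi_2,\dots$ be independent labels, each equal to $k$ with probability $x_k$ and to $0$ with probability $1-|\mathbf x|$. Let $\mathbf A_t$ count the occurrences of $1,\dots,K$ among the first $t$ labels. Let $\tau$ be the largest $t$ such that these labels are all nonzero and $\mathbf A_t+\mathbf y\le\mathbf S$. Then $0\le\tau\le|\mathbf S|$. Whenever $\mathbf c+\mathbf y\le\mathbf S$,

$$\Pr\big(\tau\ge|\mathbf c|,\ \mathbf A_{|\mathbf c|}=\mathbf c\big)=\frac{|\mathbf c|!\,\mathbf x^{\mathbf c}}{\mathbf c!}.$$

It follows from (1) and (9) that

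$$G\,(f-\gamma)=\sum_{\mathbf y\le\mathbf S}\frac{|\mathbf y|!\,\mathbf z^{\mathbf y}}{\mathbf y!}\,Q(\mathbf y),\qquad Q(\mathbf y)=E\sum_{t=0}^\tau\binom{t+m}m\big(\bar r(\mathbf A_t+\mathbf y)-\gamma\big).$$

It suffices to show that $Q(\mathbf y)\ge0$. The event $\{\tau\ge t\}$ is independent of $\xi_{t+1}$, and $E\,g_{\xi_{t+1}}=\gamma$. Therefore

$$Q(\mathbf y)=E\sum_{t=0}^\tau\binom{t+m}m\big(\bar r(\mathbf A_t+\mathbf y)-g_{\xi_{t+1}}\big). \tag{10}$$

Condition on an event $\{\tau=s,\ \mathbf A_s=\mathbf c,\ \xi_{s+1}=k\}$ of positive probability. Either $k=0$, or $x_k>0$ and $c_k=S_k-y_k$. The event is invariant under permutations of the first $s$ labels, because every subcollection of those labels also fits within $\mathbf S-\mathbf y$. Each of them therefore equals $j$ with conditional probability $c_j/s$.

Consequently, for $t\le s$ the conditional mean of $\bar r(\mathbf A_t+\mathbf y)$ is

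$$\frac{t\,\bar r(\mathbf c)+m\,\bar r(\mathbf y)}{t+m}.$$

The conditional mean of $g_{\xi_{t+1}}$ is $\sum_jc_jg_j/s$ for $t<s$, and $g_k$ for $t=s$. By (7) and (8), the conditional mean of the sum in (10) is

$$B(s,m)\Big[\sum_jc_j\beta_j+(m+1)\big(\bar r(\mathbf y)-g_k\big)\Big].$$

If $k=0$, every term is nonnegative. If $k\ge1$, then $\sum_jc_j\beta_j\ge(S_k-y_k)\beta_k$, and the bracket is nonnegative by (3). □

### Proof of Lemma 2

Fix $k$ and let $g=r_k-\Delta_k$, so that $0\le g\le r_k$. Rearranging (4) gives

$$(M_l+1)(g-\bar r_l)\le S_k\Delta_k,\qquad k<l\le K+1. \tag{11}$$

For $\mathbf y=\mathbf 0$, condition (3) is the case $l=K+1$. Now let $m=|\mathbf y|\ge1$, and put

$$p=\sum_{j:\,r_j<g}y_j,\qquad Y=\sum_jy_j(g-r_j)^+.$$

Then

$$(m+1)(\bar r(\mathbf y)-g)=\Big(1+\frac1m\Big)\sum_jy_j(r_j-g)\ge y_k\Delta_k-\Big(1+\frac1m\Big)Y.$$

If $p=0$, then $Y=0$ and (3) follows. Otherwise, since $p\le m$, it suffices to prove that $(1+1/p)Y\le S_k\Delta_k$.

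The channels with $r_j<g$ are $l_0,\dots,K$ for some $l_0>k$. List their agents channel by channel, starting from channel $K$. Let $H(t)$ be the sum of $g-r_j$ over the first $t$ agents, extended linearly between integers. Then $Y\le H(p)$.

The function $H$ is increasing and concave, with $H(0)=0$ and with breakpoints among the numbers $M_l$. On each linear piece, $H(t)=b+b't$ with $b\ge0$ and $b'>0$. There the function

$$\Big(1+\frac1t\Big)H(t)=b+b'+\frac bt+b't$$

is convex. On the first piece $b=0$, so it is increasing. Its maximum over $[1,M_{l_0}]$ is therefore attained at some $t=M_l>0$ with $l\ge l_0$. At that point it equals $(M_l+1)(g-\bar r_l)$, and (11) proves (3).

Finally, apply (3) to vectors supported on the channels $j>k$. These include the vectors that define the terms of (4), so

$$\Delta_k=\max\left\{\frac{|\mathbf y|+1}{S_k+|\mathbf y|+1}\big(r_k-\bar r(\mathbf y)\big):\ \mathbf y\in\mathbb Z_+^K,\ \mathbf y\le\mathbf S,\ y_1=\dots=y_k=0\right\}.$$

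Increasing $S_j$ for $j>k$ only enlarges the set in this maximum. □

### Proof of Proposition 1

Inequality (5) follows from Lemmas 1 and 2. For $\mathbf x$ optimal in (2), it gives

$$V-f\le\sum_kx_k\Delta_k\le V\max_k\frac{\Delta_k}{r_k}. \tag{12}$$

For the converse, fix $k<l\le K+1$. Let $\rho_k=1$, let $\rho_j=\theta$ for $j\ge l$, and let all other loads be zero. Then $V=r_k$. As $\theta\to\infty$, the distribution (1) concentrates on the states with $n_j=S_j$ for all $j\ge l$. Among these, the state with $n_k=t$ has weight proportional to $\binom{t+M_l}{M_l}$, for $0\le t\le S_k$. By (7) and (8),

$$f\longrightarrow\frac{S_kr_k+(M_l+1)\bar r_l}{S_k+M_l+1}=r_k-\frac{M_l+1}{S_k+M_l+1}(r_k-\bar r_l). \tag{13}$$

The maximizing $l$ in (4) gives the limit $r_k-\Delta_k$. No demand with $\rho_k=1$ gives less, by (5) with $\mathbf x=\mathbf e_k$. This proves the statement about the infimum and shows that $\operatorname{Reg}(\mathbf S)\ge\Delta_k/r_k$. □

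### Proof of Proposition 2

Let $h_k$ be the limiting relative loss in (13) for $l=k+1$. Since $\bar r_{k+1}\le r_{k+1}$,

$$\frac{\Delta_k}{r_k}\ge h_k\ge d_k\frac{M_{k+1}+1}{M_k+1},\qquad\text{so}\qquad\prod_kh_k\ge\frac C{|\mathbf S|+1}. \tag{14}$$

The first claim follows because $h_k\le\varepsilon$ for all $k$.

By the arithmetic-geometric mean inequality, $K^{-1}\sum_kh_k\ge(C/(N+1))^{1/K}$ for each of the finitely many plans with at most $N$ agents. The demands that define $h_k$ do not depend on the plan. Taking expectations over the lottery proves the second claim. □

### Proof of Proposition 3

(a) If $|\boldsymbol\rho|\le1$, take $\mathbf x=\boldsymbol\rho$ in Lemma 1. Only $\mathbf y=\mathbf 0$ needs to be checked, and $\beta_k=r_k/(S_k+1)$ satisfies (3). This gives the upper bound. At $\boldsymbol\rho=\mathbf e_k$, the relative loss is exactly $1/(S_k+1)$.

(b) Assume $\boldsymbol\rho\ne\mathbf 0$. Solve (2) by filling the channels in the order $1,2,\dots$, and let $b$ be the last index with $x_b>0$. Then $x_j=\rho_j$ for $j<b$. Set $S_j=q(q-1)$ for $j<b$, $S_b=q-1$, and $S_j=0$ for $j>b$.

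Apply Lemma 1 with $\beta_k=r_k/q$. The vectors to be checked are $\mathbf y=m\mathbf e_b$ with $0\le m\le q-1$. For $k<b$, the left side of (3) is at least

$$(q-1)r_k-q(1-1/q)r_k=0.$$

For $k=b$, it is zero when $m=0$, and both of its terms are nonnegative when $m\ge1$. Hence $f\ge(1-1/q)V$. □

### Proof of Lemma 3

Let $M=M_{l+1}$. Consider channels $1,\dots,l$ in three systems.

- System I is the given system.
- System II replaces the other channels by $M$ calls that remain in service forever.
- System III is System II with $T_k=S_k$ for $k\le l$.

Two chains with single births and deaths can be coupled to preserve a coordinatewise order under the following condition. Whenever the states are ordered and agree in coordinate $k$, the lower chain has no greater birth rate and no smaller death rate in that coordinate. Indeed, each such birth in the lower chain can be paired with a birth in the upper chain, and each such death in the upper chain with a death in the lower chain. Starting both chains empty then orders their equilibrium distributions.

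This condition holds on coordinates $1,\dots,l$ with I below II. Birth and renege rates agree in equal coordinates, and II has at least as many calls in service. In either system, flow balance gives

$$\mu_ku_k=\lambda_k\Pr(n_k<T_k)-\alpha_kE(n_k-S_k)^+.$$

The right side is the mean of a nonincreasing function of $n_k$. Hence $u_k^{\rm I}\ge u_k^{\rm II}$ for $k\le l$.

The condition also holds with III below II. An equal coordinate is at most $S_k$, so no reneging occurs in it. System II accepts a call there whenever III does, and again II has at least as many calls in service. In these two systems, the combined share is $E[A/(A+M)]$, where $A=a_1+\dots+a_l$. The ratio is nondecreasing in $A$, so

$$\sum_{k\le l}u_k^{\rm I}\ge\sum_{k\le l}u_k^{\rm II}\ge\sum_{k\le l}u_k^{\rm III}.$$

By detailed balance, III has equilibrium weights $(|\mathbf n|+M)!\prod_{k\le l}\rho_k^{n_k}/n_k!$. This distribution is the limit of (1) when $\rho_j=\theta\to\infty$ for all $j>l$.

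Apply (5) to those loss systems with values one on channels $1,\dots,l$ and zero elsewhere, setting $x_j=0$ for $j>l$. For these values, $(M_i+1)(1-\bar r_i)$ equals $M_i+1$ when $M_i\le M$. When $M_i>M$, it equals $(M_i+1)M/M_i\le M+1$. Hence (4) gives

$$\Delta_k=\frac{M+1}{S_k+M+1},\qquad k\le l.$$

Letting $\theta\to\infty$ in (5) completes the proof. □

### Proof of Proposition 4

Summation by parts and Lemma 3 give, for every feasible $\mathbf x$,

$$f=\sum_l(r_l-r_{l+1})(u_1+\dots+u_l)\ge\sum_kx_k(r_k-\Gamma_k).$$

Taking $\mathbf x$ optimal proves the first inequality.

If $S_k=0$, then $\Gamma_k=\Delta_k=r_k$. Otherwise, let $M(t)=\sum_{j:\,r_j\le t}S_j$ and $g=r_k-\Delta_k$. Splitting the following integral at $g$ gives

$$\Gamma_k=\int_0^{r_k}\frac{M(t)+1}{S_k+M(t)+1}\,dt\le\Delta_k+\frac{g+\sum_jS_j(g-r_j)^+}{S_k}.$$

By (11) with $l=K+1$, one has $g\le S_k\Delta_k$. The sum in the numerator is either zero or equal to $M_{l_0}(g-\bar r_{l_0})$, with $l_0$ as in the proof of Lemma 2. By (11), it too is at most $S_k\Delta_k$. Thus $\Gamma_k\le3\Delta_k$.

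For the geometric plan, $M_k+1=q^{K-k+1}$. Each fraction in (6) is at most $(M_{k+1}+1)/(M_k+1)=1/q$, so $\Gamma_k\le r_k/q$. □

### Proof of Proposition 5

At the demand $\mathbf e_K$, the relative loss is the probability $\pi_0$ of an empty system. Since $\varepsilon<1$, this forces $S_K\ge1$. The states $0,\dots,S_K$ have equal equilibrium weights, which may be normalized to one. In the loss system, therefore, $1/\pi_0=S_K+1$.

If $\alpha_K>0$, the state $S_K+i$ has weight

$$\prod_{j=1}^i\frac{\mu_K}{\mu_K+j\alpha_K}\le\frac{(\mu_K/\alpha_K)^i}{i!}.$$

Thus $1/\pi_0\le S_K+e^{\mu_K/\alpha_K}$. The bounds on $S_K$ follow from $\pi_0\le\varepsilon$.

Now take the demand $\mathbf e_k+\delta\mathbf e_{k+1}$. Put $s=S_{k+1}$, $u=u_{k+1}$ and $p=\Pr(n_{k+1}\ge s)$. The claim is trivial if $s=0$, so assume $s\ge1$. Since $V=r_k$ and $u_k\le1-u$,

$$\varepsilon\ge1-f/r_k\ge d_ku.$$

For $0\le i<s$, every transition of $n_{k+1}$ from $i+1$ to $i$ is a service completion. Balancing upward and downward crossings of these levels gives $\delta(1-p)\le u$. When $n_{k+1}\ge s$, channel $k+1$ holds at least the share $s/(S_k+s)$, so $ps/(S_k+s)\le u$. Together, these imply

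$$1=(1-p)+p\le u\left(\frac1\delta+1+\frac{S_k}s\right).$$

Multiplying by $d_k$ and using $d_ku\le\varepsilon$ proves the claim. □

### Proof of Proposition 6

By (4), the inequality $\Delta_k\le\varepsilon r_k$ is equivalent to

$$\varepsilon S_k\ge(M_l+1)\left(1-\varepsilon-\frac{\bar r_l}{r_k}\right)\qquad\text{for all }k<l\le K+1.$$

Step 2 chooses the least integer satisfying these conditions. Proposition 1 then gives $\operatorname{Reg}(\mathbf S^\varepsilon)\le\varepsilon$.

Let $\mathbf S$ meet the target, and suppose that $S_j\ge S_j^\varepsilon$ for all $j>k$. By Lemma 2, lowering these coordinates to $S_j^\varepsilon$ preserves $\Delta_k\le\varepsilon r_k$. Hence $S_k\ge S_k^\varepsilon$, and backward induction gives $\mathbf S\ge\mathbf S^\varepsilon$.

When Step 2 passes from $k$ to $k-1$, no existing term of the maximum decreases, and one term is added. Therefore $S^\varepsilon_{k-1}\ge S^\varepsilon_k$. □

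### Proof of Proposition 7

(a) Backward induction shows that

$$S_k^\varepsilon\sim\prod_{j=k}^K\frac{d_j}\varepsilon. \tag{15}$$

Indeed, $S_K^\varepsilon=q-1$. Suppose that (15) holds for all indices above some $k<K$. Then $M_{k+1}+1\sim S^\varepsilon_{k+1}$ and $\bar r_{k+1}\to r_{k+1}$, while $M_l+1=o(S^\varepsilon_{k+1})$ for $l>k+1$. Since $d_k>0$, the term $l=k+1$ dominates in Step 2, which proves (15) for $k$. In particular, $|\mathbf S^\varepsilon|\sim C\varepsilon^{-K}$.

For this plan, the term $l=k$ of (6) is at most $\Delta_k\le\varepsilon r_k$, by (14). The other terms are $O(\varepsilon^2)$, by (15). Proposition 4 thus bounds the regret by $\varepsilon+O(\varepsilon^2)$, uniformly in the trunks and renege rates. Running the algorithm with the target $\varepsilon-\varepsilon^{3/2}$ proves (a).

(b) Fix a finite $\delta$ with $0<\delta\le\Lambda-1$. The demands in Proposition 5 then have total load at most $\Lambda$. For small $\varepsilon$, all factors in that proposition are positive, and

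$$|\mathbf S|\ge S_1\ge\left(\frac1\varepsilon-c\right)\prod_{k<K}\left(\frac{d_k}\varepsilon-1-\frac1\delta\right)=(1-o(1))\,C\varepsilon^{-K}.$$

Here $c=1$ in the loss system and $c=e^{\mu_K/\alpha_K}$ in the system with reneges. □

### Proof of Proposition 8

For a given plan, put $z=\max_k\Delta_k$. Optimal profit is at most $V$, so by the first inequality in (12) the plan forgoes at most $z+w|\mathbf S|$.

At the demands used in (13), assigning $\lfloor w^{-1/2}\rfloor$ agents to channel $k$ and none elsewhere yields a profit of at least $r_k-(r_1+1)\sqrt w$. The worst-case profit forgone by the given plan is therefore at least $z+w|\mathbf S|-(r_1+1)\sqrt w$.

By (14), $|\mathbf S|+1\ge Dz^{-K}$. Conversely, for small $z$, run Step 2 with the tolerance $z/r_k$ at stage $k$. The resulting plan has $\max_k\Delta_k\le z$, and the induction for (15) gives $|\mathbf S|\sim Dz^{-K}$ as $z\to0$.

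The function $z+wDz^{-K}$ is minimized at $z=(KDw)^{1/(K+1)}$, where it has the stated value. Since $K\ge2$, the error $O(\sqrt w)$ is of lower order. □

### Proof of Proposition 9

(a) By detailed balance, the equilibrium distribution is proportional to $\psi$ on $\Omega$. Define $S_K,S_{K-1},\dots,S_1$ in turn, taking $S_k$ to be the largest $t$ for which

$$(0,\dots,0,t,S_{k+1},\dots,S_K)\in\Omega.$$

Then $|\mathbf S|\le N$.

Fix $k$. Let $\rho_j=0$ for $j<k$, let $\rho_k=1$, and let $\rho_j=\theta^{(N+1)^j}$ for $j>k$. The exponent of $\theta$ in $\psi(\mathbf n)$ is $\sum_{j>k}n_j(N+1)^j$. This orders the vectors $(n_K,\dots,n_{k+1})$ lexicographically. Since $\Omega$ is closed under decreasing coordinates, the exponent is largest exactly when $n_j=S_j$ for all $j>k$.

As $\theta\to\infty$, the distribution concentrates on these states, with $0\le n_k\le S_k$. Thus (13) holds with $l=k+1$, and (14) gives $\varepsilon^K\ge C/(N+1)$.

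(b) Put $N_k=(K-k+1)(q-1)$ for $1\le k\le K+1$. Because the $\mu_k$ are equal, the total number $n$ of calls is a birth and death process. Its equilibrium probabilities satisfy

$$p_{i+1}=p_i\sum_{k:\,i<N_k}\rho_k,$$

and flow balance gives $u_k=\rho_k\Pr(n<N_k)$.

Fix $l$, and put $\sigma_l=\rho_1+\dots+\rho_l$ and $U_l=u_1+\dots+u_l$. Let $h$ be any of the $q$ integers in $[N_{l+1},N_l]$. Below level $h$, all types $1,\dots,l$ are accepted. At level $h$ and above, no other type is accepted. The balance equations therefore give

$$U_l=\sigma_l\Pr(n<h)+\Pr(n>h)\ge\min(1,\sigma_l)(1-p_h).$$

At least one of these $q$ levels has $p_h\le1/q$. Hence

$$f=\sum_l(r_l-r_{l+1})U_l\ge\Big(1-\frac1q\Big)\sum_l(r_l-r_{l+1})\min(1,\sigma_l)=\Big(1-\frac1q\Big)V.\qquad\square$$
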